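# An Inverse Theorem for Multi-Output Regression under Combinatorial Shifts: Local Tubal Structure of Analytic Decoders That Need Few Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multi-output regression under combinatorial distribution shift (CDS) assume that two embeddings are combined by a t-bilinear form. We ask whether this form is necessary. For an arbitrary real-analytic decoder with $K$ outputs, we study the number $a$ of anchors per feature needed to identify an unseen combination, locally and generically, from noiseless labels. The mixed second derivatives of the decoder define a local tubal rank $r$, and always $a\ge r$. Bilinear models over a $K$-dimensional algebra attain $a=r$, whereas typical decoders need at least $2r$ anchors.

We prove that every decoder with $r\ge1$ and finite $s=a-r+1$ is, locally, a function of one bilinear form of rank at most $r+O(s)$ over a $K$-dimensional associative algebra and of $O(s^2/r)$ side features. A matching converse determines $s$ up to a constant factor. In particular, a decoder with $s\le c\sqrt r$ is locally bilinear over such an algebra after a nonlinear change of output coordinates, and the order $\sqrt r$ is optimal. All constants depend only on $K$.

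## 1 Introduction

Under combinatorial distribution shift (CDS), a predictor is tested on pairs of feature values that were seen separately in training but never together. Simchowitz et al. [2] proved extrapolation guarantees when a scalar label is an inner product of two embeddings. Wang et al. [1] treated $K$ outputs by assuming a t-bilinear ground truth $\sum_l f_l(x)*_M g_l(y)$, where $*_M$ multiplies tubes entrywise after an orthogonal transform $M$.

Both results are sufficient conditions for one architecture. Two embeddings can also be combined by a kernel, a rational function, or a neural network. This raises the converse question: *if a decoder extrapolates from almost as little coverage as a t-bilinear one, must it be t-bilinear?*

The word "almost" is the main difficulty. When the number of anchors exactly matches the embedding dimension, extrapolation gives the decoder a large symmetry group, and the scalar case has a classical classification [8]. With even a few spare anchors, that group can disappear. For example, one can restrict an inner product to two arbitrary hypersurfaces. The algebraic structure must then be recovered from the dependence among labels alone.

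**Our contributions.** We answer the question for analytic decoders, in the sense of noiseless local identifiability.

- We prove an inverse theorem. A decoder that needs fewer than $s$ anchors beyond its local tubal rank $r$ depends, locally, on one bilinear form over an algebra and $O(s^2/r)$ side features (Theorem 1). No product on the outputs is assumed: the proof constructs it.
- We prove a matching converse. Together, the two results characterize the excess number of anchors up to constants depending on $K$ (Theorem 2 and Corollary 1).
- We obtain a gap of optimal order $\sqrt r$, below which no side features remain. We also give a condition on second derivatives under which the product is exactly the t-product of [1] (Theorem 3).

**Brief related work.** Bilinear extrapolation is studied in [1, 2, 3]; see [4] for recent work on extrapolating interactions. The transform-based t-product comes from [5]. Avron and Mor [6] show that the products of this type, with complex transforms allowed, are the only commutative, unital, von Neumann regular algebra structures on tubes. Their starting point is an algebra, whereas ours is a nonlinear function.

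The closest earlier work is Kulakov's theory of physical structures [7], which studies functions whose tables satisfy a relation with no spare anchors. Mikhailichenko [8] classified the scalar ones: after a change of scale, they are inner products or affine variants. His result covers all dimensions and needs no condition on second derivatives, so ours does not subsume it. For vector outputs, [9] treats $K=2$ with a single anchor on one side, and [10] builds examples from hypercomplex numbers. These works do not address spare anchors.

Our Jacobian notion of identifiability follows matrix completion [11, 12]. Stresses are borrowed from rigidity theory, notably [13]. The coordinates in Appendix B resemble Bochner's normal coordinates [14].

**Notations.** Put $W=\mathbb R^K$. A *decoder* is a real-analytic map $h:X\times Y\to W$, where $X,Y$ are connected open subsets of Euclidean spaces. Its partial differentials are $h_x,h_y$. A *box* is a nonempty product of connected open subsets. *Generic* means outside the zero set of a nonzero analytic function. A *tubal product* $*$ is an associative, unital, bilinear product on $W$, not necessarily commutative. For $f,g\in W^d$, write $f\cdot g=\sum_l f_l*g_l$. Constants in $O(\cdot)$ depend only on $K$.

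## 2 Anchor Number and Local Tubal Rank for Multi-output Regression

### 2.1 A Tensor Completion Perspective of General Decoders

Consider the models obtained by feeding two arbitrary encoders into a fixed decoder $h$. On finitely many feature values, the embeddings are free parameters, and the labels form the $p\times q\times K$ tensor
$$\mathrm{Tab}_{p,q}(x_1,\dots,x_p;y_1,\dots,y_q)=\big(h(x_i,y_j)\big)_{i,j}.$$

In the coverage model of [1, 2], let the first marginal of each feature be uniform on $n$ values, called *anchors*. Let the second be concentrated on one new value. Training then reveals every tube of $\mathrm{Tab}_{n+1,n+1}$ except one corner.

**Definition 1 (Anchor number).** The anchor number $a=a(h)$ is the least $n$ for which deleting the corner tube does not lower the generic rank of $d\,\mathrm{Tab}_{n+1,n+1}$. If there is no such $n$, then $a=\infty$.

The constant rank theorem gives this number its meaning.

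- If $n\ge a$, then near a generic configuration the unseen tube is an analytic function of the observed ones.
- If $n<a$, then through a generic configuration passes a curve of embeddings with identical training labels and varying test label. No estimator is then consistent over the model class.

### 2.2 Local Tubal Rank

*How small can the anchor number be?* A lower bound comes from second derivatives. At a point where $h_x$ and $h_y$ are both onto $W$, let
$$B:\ker h_x\times\ker h_y\to W,\qquad B(\xi,\eta)=h_{xy}(\xi,\eta).$$
Changes of coordinates on $X$, $Y$ or $W$ alter $B$ only by linear isomorphisms.

**Definition 2 (Local tubal rank).** The local tubal rank $r=r(h)$ is the largest value of $d+1$ such that, at some such point, there are $U_1,\dots,U_d\in\ker h_x$ and $V_1,\dots,V_d\in\ker h_y$ for which both maps
$$\xi\mapsto\big(B(\xi,V_l)\big)_{l\le d},\qquad \eta\mapsto\big(B(U_m,\eta)\big)_{m\le d}$$
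are onto $W^d$.

We assume throughout that $h_x,h_y$ are onto somewhere, so that $r\ge1$. For $K=1$, the number $r-1$ is simply the generic rank of $B$.

The orthogonal projections onto the two kernels are rational in $h_x,h_y$. Hence the condition in Definition 2 holds at generic points once it holds at one. Neither $r$ nor $a$ changes when $h$ is restricted to a box.

**Proposition 1.**
1. *Every decoder satisfies $a\ge r$.*
2. *For every tubal product, $h(x,y)=x\cdot y$ on $W^n\times W^n$ has $a=r=n$.*
3. *A generic polynomial decoder of sufficiently high degree on $W^n\times W^n$ has $r=n$ and $a\ge2n$.*

The proof is in Appendix A.

## 3 An Inverse Theorem for Multi-output Regression under CDS

### 3.1 Tubal Representations with Side Features

*Which decoders come close to the bound $a=r$?* We measure the departure from bilinearity by counting side features.

**Definition 3.** A decoder has a *local $(R,k)$-representation* if, on some box,
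$$h(x,y)=\Theta\Big(\sum_{l=1}^R f_l(x)*g_l(y),\ \alpha(x),\ \beta(y)\Big).\tag{1}$$
Here $*$ is a tubal product, $f_l,g_l$ take values in $W$, the side features $\alpha,\beta$ take values in $\mathbb R^k$, and all maps are analytic.

**Theorem 1 (Inverse theorem).** *There is $C=C(K)$ with the following property. Let $h$ be a decoder with $r\ge1$ and $a<\infty$, and put $s=a-r+1$. Then $h$ has a local $(R,k)$-representation with*
$$R\le r+Cs,\qquad k\le C\min\{s,\ s^2/r\}.$$

The theorem applies to every restriction of $h$, so the boxes on which it holds have dense union. If $s\le\varepsilon r$, only $O(\varepsilon^2r)$ coordinates enter outside the bilinear form.

The proof has two stages. Appendix B lets most anchors collide, derives a commutation identity, and obtains the algebra together with $O(s)$ side features. Appendix C places some anchors at centroids of groups of others, and reduces the number of side features to $O(s^2/r)$.

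**Theorem 2 (Converse).** *A decoder with $r\ge1$ and a local $(R,k)$-representation satisfies*
$$a-r\le 2K(R-r)_++2k+\sqrt{2kr}.$$

The proof is in Appendix A. The two theorems combine into a characterization.

**Corollary 1.** *For a decoder with $r\ge1$, let $\chi(h)$ be the infimum of $(R-r)_++k+\sqrt{kr}$ over its local representations. Then*
$$\frac{a-r}{2K}\le\chi(h)\le C'(K)\,(a-r+1).$$

In this characterization, an extra bilinear term costs a constant number of anchors, while the first side feature that cannot be eliminated costs order $\sqrt r$.

### 3.2 A Gap above the Bilinear Models

**Theorem 3 (Gap).** *There is $c=c(K)>0$ such that the following hold.*

1. *Let $h$ be a decoder with $r\ge1$ and $s=a-r+1\le c\sqrt r$. On some box, there are a tubal product, analytic maps $f_l,g_l$, and a local analytic diffeomorphism $\Gamma$ of $W$ with*
$$\Gamma\big(h(x,y)\big)=\sum_{l=1}^Rf_l(x)*g_l(y),\qquad R\le r+Cs.\tag{2}$$
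2. *Suppose also that, at generic points, the functionals $w\in W^*$ with $\operatorname{rank}(w\circ B)\le3r/2$ span $W^*$. Then $*$ can be taken to be $*_M$, for any prescribed orthogonal $M$.*
3. *For all $K\ge1$ and $r\ge2$, some decoder has local tubal rank $r$ and $a\le r+\sqrt r+1$, but has no representation (2) of any finite rank on any box.*

The proof is in Appendix D. The condition in part 2 holds for every $*_M$-bilinear model with at most $3r/2$ terms.

## 4 Extensions, Conclusion and Limitation

**Extension beyond commutative products.** Noncommutative algebras cannot be omitted from Theorem 3(1). Take $x\cdot y$ with $r$ terms over the quaternions. It has $a=r$, and every nonzero $w$ satisfies $\operatorname{rank}(w\circ B)\ge4r-8$. A commutative algebra maps onto $\mathbb R$ or $\mathbb C$, so a commutative representation (2) supplies a nonzero $w$ with rank at most $2R$. It would therefore need $R\ge2r-4$.

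**Conclusion.** For analytic decoders, near-optimal extrapolation forces the main ingredients of the t-bilinear framework locally: a transform of the outputs, an associative product of tubes, and a short sum of such products. Corollary 1 gives the cost of departing from this form.

**Limitation.** The results concern local, generic, noiseless identifiability. They give neither global representations nor finite-sample risk bounds. The constants and their dependence on $K$ are not optimized.

The benchmark $r$ is defined by second derivatives and can be smaller than the embedding dimension divided by $K$. For a t-bilinear model with free embeddings, it is the smallest rank among the frequency components. The theorems are therefore most informative when those ranks are close.

## A Preliminaries and Counting Bounds

An analytic matrix on a connected domain attains its maximal rank generically. To *shrink* means to pass to a small box around a generic point.

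For a family indexed by $l\le d$ and a vector $\nu\in\mathbb R^d$, we write $f_\nu=\sum_l\nu_lf_l$, and similarly for other letters. For a subspace $Z\subset\mathbb R^d$, the space $W\otimes Z\subset W^d$ is spanned by the vectors $w\otimes\nu=(\nu_1w,\dots,\nu_dw)$ with $\nu\in Z$.

### A.1 Three Basic Lemmas

**Lemma A.1.** *For $p\ge r$, the tubes in the first $r$ rows or first $r$ columns of a generic $p\times p$ table form a submersion. If $a<\infty$, then at every configuration*
$$\operatorname{rank}d\,\mathrm{Tab}_{p,q}\le K\big(pq-(p-a)(q-a)\big)\qquad(p,q\ge a).\tag{E}$$

*Proof.* At a point $(x_0,y_0)$ as in Definition 2, the map
$$x\mapsto\big(h(x,y_0),\ h_y(x,y_0)V_1,\dots,h_y(x,y_0)V_{r-1}\big)$$
is a submersion. Replacing derivatives by difference quotients shows that $x\mapsto(h(x,y_j))_{j\le r}$ is a submersion for some, hence generic, arguments. The same holds with $x,y$ exchanged. We can therefore prescribe the variations of the first $r$ rows using the $y_j$, and then those of the first $r$ tubes in each remaining row using its $x_i$.

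At a generic configuration, the differentials of the tubes in the first $a$ rows or columns determine all the others. This gives (E) generically, hence everywhere. ∎

**Lemma A.2.** *If $a<\infty$, then after shrinking, $h=\Theta(\alpha(x),\beta(y))$ for submersions $\alpha,\beta$ with at most $Ka$ components.*

*Proof.* Choose $y_1,\dots,y_q$, with $q\ge a$, maximizing the generic rank $\gamma$ of $x\mapsto(h(x,y_j))_j$. Varying only the rows in (E) gives $p\gamma\le K(ap+aq-a^2)$ for all large $p$. Thus $\gamma\le Ka$.

Locally, let $\alpha$ be a submersion with the same fibers as this map. By maximality, $h_x(x,y)$ vanishes on $\ker d\alpha$ for every $y$. Construct $\beta$ in the same way. ∎

**Lemma A.3.** *A subspace $D\subset W^d$ of codimension $b$ contains $W\otimes Z$ for some $Z$ of codimension at most $Kb$. If $n\le d-Kb$, then for any tubal product and generic $F_1,\dots,F_n\in W^d$, the maps $\gamma\mapsto(F_i\cdot\gamma)_i$ and $\gamma\mapsto(\gamma\cdot F_i)_i$ send $D$ onto $W^n$.*

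*Proof.* Each equation defining $D$ has $K$ component vectors in $\mathbb R^d$. Let $Z$ be orthogonal to all of them. Surjectivity is the nonvanishing of a polynomial in the $F_i$. It holds for $F_i=1\otimes\nu_i$ when the $\nu_i$ are independent as functionals on $Z$. ∎

### A.2 Proof of Theorem 2

Add zero terms so that $R\ge r$. Let $p$ be an integer with $R\le p\le a$, and put $t=p-r$. If there is no such $p$, the bound is immediate.

By Definition 1 and permutation symmetry, each tube of a generic $p\times p$ table can be changed to first order while all others stay fixed. Together with Lemma A.1, this gives
$$\operatorname{rank}d\,\mathrm{Tab}_{p,p}\ge K(p^2-t^2)+t^2.$$

Now consider a product $FG$ of $p\times R$ and $R\times p$ matrices over $(W,*)$. Generically the top square block $F_1$ is invertible, and $FG=(FF_1^{-1})(F_1G)$. The product map therefore has rank at most $K(p^2-(p-R)^2)$. The side features contribute at most $2kp$ further parameters. Hence
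$$t^2\le K\big(t^2-(p-R)^2\big)+2kp\le\big(2K(R-r)+2k\big)t+2kr.$$
Solving for $t$ proves the theorem, including the finiteness of $a$. ∎

### A.3 Proof of Proposition 1

Part 1 follows from Lemma A.1 with $p=r$.

For part 2, take $x=y=(1,0,\dots,0)$. There $B$ is the standard pairing on $W^{n-1}$, so $r\ge n$. Counting dimensions gives $r\le n$, and Theorem 2 gives $a=r$.

For part 3, fix a $2n\times2n$ grid of distinct points. At cell $(i,j)$, let $m\in\{1,\dots,2n\}$ be congruent to $j-i$ modulo $2n$.

- If $m\le n$, prescribe $h_x$ to be the $m$-th block projection and $h_y=0$.
- If $m>n$, prescribe $h_y$ to be the $(m-n)$-th block projection and $h_x=0$.

Hermite interpolation gives a polynomial with these derivatives, and its table map is a submersion. Thus $a\ge2n$ for generic coefficients. By part 2 and the remark after Definition 2, generic coefficients also give $r=n$. ∎

## B Constructing the Algebra

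Throughout Appendices B and C, assume $r\ge C_0s$ for a sufficiently large $C_0=C_0(K)$. Replacing $h$ by the map $\Theta$ of Lemma A.2 preserves $r$ and (E). We may therefore assume
$$\dim X,\ \dim Y\le Ka=Kr+O(s).\tag{3}$$

### B.1 An Exchange Identity

A *frame of size $d$* at $(x_0,y_0)$ consists of vectors $U_m,V_l$ as in Definition 2, together with linear maps $\Xi_l:W\to\ker h_x$ and $\Upsilon_m:W\to\ker h_y$ satisfying
$$B(\Xi_lw,V_{l'})=\delta_{ll'}w,\qquad B(U_{m'},\Upsilon_mw)=\delta_{mm'}w.$$
Given a frame, define
$$\begin{aligned}u_0(x)&=h(x,y_0),& u_l(x)&=h_y(x,y_0)V_l,& S_m(x)&=h_y(x,y_0)\Upsilon_m,\\ v_0(y)&=h(x_0,y),& v_m(y)&=h_x(x_0,y)U_m,& T_l(y)&=h_x(x_0,y)\Xi_l.\end{aligned}$$

The map $(u_0,\dots,u_d)$ is a submersion near $x_0$. Choose analytic linear maps $\mathsf X_l(x):W\to T_xX$, for $1\le l\le d$, with $du_{l'}\mathsf X_l=\delta_{ll'}I$ for $0\le l'\le d$. Choose $\mathsf Y_m(y)$ likewise. Put $H_l=h_x\mathsf X_l$ and $H'_m=h_y\mathsf Y_m$. All of $S,T,H,H'$ take values in $\operatorname{End}W$.

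**Lemma B.1.** *Suppose an analytic map satisfies (E) and has a frame of size $d$, with $e=a-d-1\ge0$. There are points $x_i,y_j$, for $1\le i,j\le2Ke$, such that for generic $(x,y)$ near $(x_0,y_0)$,*
$$H_\lambda(x,y)S_\kappa(x)=H'_\kappa(x,y)T_\lambda(y)\qquad(\kappa\in\mathcal K_y,\ \lambda\in\mathcal L_x),\tag{4}$$
*where*
$$\mathcal K_y=\{\kappa:S_\kappa(x_i)=H'_\kappa(x_i,y)=0\ \forall i\},\qquad\mathcal L_x=\{\lambda:T_\lambda(y_j)=H_\lambda(x,y_j)=0\ \forall j\}.$$
*These subspaces of $\mathbb R^d$ have codimension at most $4K^3e$.*

*Proof.* Put $n=2Ke+1$ and $p=d+1+n$. Take the rows $x_0$, $x_0+\varepsilon U_m$ and $x_1,\dots,x_n$, and analogous columns. Subtract row $0$ from each of the next $d$ rows and divide by $\varepsilon$. Do the same for columns.

As $\varepsilon\to0$, the table converges, together with its derivatives in all variables, to
$$\begin{pmatrix}h&h_yV_l&h(x_0,y_j)\\ h_xU_m&h_{xy}(U_m,V_l)&h_x(x_0,y_j)U_m\\ h(x_i,y_0)&h_y(x_i,y_0)V_l&h(x_i,y_j)\end{pmatrix}.$$
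Omitted arguments are $(x_0,y_0)$, and $U_m,V_l$ are unconstrained variables. By semicontinuity of rank, the limit obeys the bound in (E).

The entries outside the lower right block form a submersion. Indeed, they can be adjusted successively using $x_0$, the $V_l$, the $U_m$, the $x_i$ and the $y_j$.

For $A\in W^{d\times d}$, fix $x_0,y_0$ and take
$$\delta U_m=\sum_l\Xi_lA_{ml},\qquad\delta V_l=-\sum_m\Upsilon_mA_{ml},$$
$$\delta x_i=\sum_{m,l}\mathsf X_l(x_i)S_m(x_i)A_{ml},\qquad\delta y_j=-\sum_{m,l}\mathsf Y_m(y_j)T_l(y_j)A_{ml}.$$
This variation fixes every entry outside the lower right block. It changes cell $(i,j)$ by $\Omega(x_i,y_j)A$, where
$$\Omega A=\sum_{m,l}(H_lS_m-H'_mT_l)A_{ml}.$$
Consequently, $A\mapsto(\Omega(x_i,y_j)A)_{i,j}$ has rank at most
$$K\big(n^2-(n-e)^2\big)\le2Ken<n^2.$$

Some cell can therefore be deleted without lowering the generic rank. Otherwise each cell could be changed alone, giving rank at least $n^2$. By symmetry, cell $(n,n)$ can be deleted.

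Fix generic $x_i,y_j$ for $i,j<n$, and write $(x,y)=(x_n,y_n)$. Take $A_{ml}=\kappa_m\lambda_lw$ with $\kappa\in\mathcal K_y$ and $\lambda\in\mathcal L_x$. Every cell other than $(n,n)$ has zero variation. Hence that cell does too, which is (4). ∎

### B.2 Frames with a Unit

**Lemma B.2.** *There are a frame of size $r-O(s)$ and a vector $1\in W$ such that $U_m=\Xi_m1$ and $V_m=\Upsilon_m1$ for all $m$.*

*Proof.* Start with a frame of size $d=r-1$. Near $x_0$, use as coordinates $u=h(x,y_0)-h(x_0,y_0)$ and a linear projection $\xi$ of $x-x_0$ onto $\ker h_x$. Use $(v,\eta)$ likewise. Then
$$\varepsilon^{-2}\big(h(\varepsilon^2u,\varepsilon\xi;\varepsilon^2v,\varepsilon\eta)-h(x_0,y_0)\big)\longrightarrow u+v+B(\xi,\eta),$$
together with derivatives. The limit therefore satisfies (E), and it has the same frame.

For this limit, we may take
$$H'_m=S_m(\xi)=B(\xi,\Upsilon_m\,\cdot),\qquad H_l=T_l(\eta)=B(\Xi_l\,\cdot,\eta).$$
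The spaces $\mathcal K,\mathcal L$ of Lemma B.1 are then constant. Identity (4) says that $S_\kappa(\xi)$ commutes with $T_\lambda(\eta)$ for all $\xi,\eta$ and all $\kappa\in\mathcal K$, $\lambda\in\mathcal L$.

Let $\mathcal A_0\subset\operatorname{End}W$ be the unital algebra generated by these $S_\kappa(\xi)$. Let $X_1\cong W\otimes\mathcal L$ be the span of the vectors $\Xi_\lambda w$ with $\lambda\in\mathcal L$. Give it the $\mathcal A_0$-module structure of $W^{\dim\mathcal L}$. We have
$$S_\kappa(\Xi_\lambda w)w'=T_\lambda(\Upsilon_\kappa w')w,$$
so commutation shows that $S_\kappa:X_1\to\mathcal A_0$ is $\mathcal A_0$-linear.

By (3), the space $\{\nu:U_\nu\in X_1\}$ has codimension $O(s)$. Choose $\nu_1,\dots,\nu_{d'}$ in it and $\kappa_1,\dots,\kappa_{d'}\in\mathcal K$, with $d'=d-O(s)$ and $\langle\nu_m,\kappa_{m'}\rangle=\delta_{mm'}$. Since $S_\kappa(U_\nu)=\langle\nu,\kappa\rangle I$, the module map
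$$\phi=(S_{\kappa_m})_{m\le d'}:X_1\to\mathcal A_0^{d'}$$
is onto.

Its kernel has dimension $O(s)$. To see this, note that $\xi\mapsto B(\xi,\cdot)$ is injective on $X_1$. For $\xi\in\ker\phi$, the map $B(\xi,\cdot)$ vanishes on $\sum_m\Upsilon_{\kappa_m}W$, which has codimension $O(s)$ by (3). It follows that $d'\dim\mathcal A_0=Kd-O(s)$. For large $C_0$, this forces $\dim\mathcal A_0=K$.

A surjection onto a free module splits, so $\mathcal A_0^{d'}$ is a direct summand of $W^d$. By the Krull–Schmidt theorem, a finite-dimensional module has unique multiplicities of indecomposable summands. If an indecomposable has multiplicity $\mu$ in $\mathcal A_0$ and $\mu'$ in $W$, then
$$\mu'd\ge\mu d'>(\mu-1)d,$$
because $\mu\le K$. Thus $\mathcal A_0$ is a summand of $W$. Equality of dimensions gives $W\cong\mathcal A_0$.

Let $1\in W$ be a free generator. For $c\in\mathcal A_0$, define
$$\Xi'_m(c1)=c\,U_{\nu_m},\qquad\Upsilon'_m=\Upsilon_{\kappa_m}.$$
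Then $B(\Xi'_m(c1),\Upsilon'_{m'}w)=\delta_{mm'}cw$. Setting $U'_m=\Xi'_m1$ and $V'_m=\Upsilon'_m1$ gives the required frame. ∎

### B.3 A Representation with $O(s)$ Side Features

**Lemma B.3.** *On some box there is a tubal product with*
$$\Lambda\big(h(x,y),\alpha(x),\beta(y)\big)=f(x)\cdot g(y).\tag{5}$$
*Here $f,g$ are submersions into $W^d$ with $r-O(s)\le d<r$, and $\alpha,\beta$ are submersions with $O(s)$ components. The map $\Lambda(z,\alpha,\beta)$ is analytic on a product of three balls, and $\Lambda_z$ is invertible. Moreover, $h_x$ is onto on $\ker d\alpha$, and $h_y$ is onto on $\ker d\beta$.*

*Proof.* Apply Lemma B.1 to $h$ with the frame of Lemma B.2. We now have $S_m1=u_m$ and $T_m1=v_m$.

**Step 1: Invertibility.** Shrink so that $\mathcal K_y,\mathcal L_x$ have analytic bases, with first vectors $\kappa_0(y),\lambda_0(x)$.

For $\kappa\ne0$, the matrix $S_\kappa$ vanishes at $x_0$ and has derivative $|\kappa|^2I$ in direction $U_\kappa$. It is therefore generically invertible, and so is $T_\lambda$ for $\lambda\ne0$. Similarly, $H_\lambda(x,\cdot)$ vanishes at $y_0$ and has derivative $|\lambda|^2I$ in direction $V_\lambda$.

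Since $(u_m)$ is a submersion, the vectors $u_\kappa(x)$ span $W$ for generic $x$ whenever $\kappa$ ranges over a fixed space of dimension at least $K$. The same holds for $v$. After shrinking, we may therefore assume the following everywhere:

- Identity (4) holds.
- The matrices $S_{\kappa_0},T_{\lambda_0},H_{\lambda_0}$, and hence $H'_{\kappa_0}$, are invertible.
- Each of $\{u_\kappa(x):\kappa\in\mathcal K_y\}$ and $\{v_\lambda(y):\lambda\in\mathcal L_x\}$ equals $W$.

**Step 2: The algebra.** Put $\sigma_\kappa=S_{\kappa_0}^{-1}S_\kappa$ and $\tau_\lambda=T_{\lambda_0}^{-1}T_\lambda$. Let $E_0=H_{\lambda_0}S_{\kappa_0}=H'_{\kappa_0}T_{\lambda_0}$. Identity (4) gives
$$H_\lambda S_{\kappa_0}=E_0\tau_\lambda,\qquad H'_\kappa T_{\lambda_0}=E_0\sigma_\kappa.$$
Substituting these back into (4) gives $\tau_\lambda\sigma_\kappa=\sigma_\kappa\tau_\lambda$.

The spaces $\mathcal A=\{\sigma_\kappa:\kappa\in\mathcal K_y\}$ and $\mathcal B=\{\tau_\lambda:\lambda\in\mathcal L_x\}$ satisfy $\mathcal A1=\mathcal B1=W$. An operator commuting with $\mathcal B$ is thus determined by its value at $1$, and likewise for $\mathcal A$. Hence $\mathcal A$ and $\mathcal B$ have dimension $K$ and are each other's commutants. In particular, they are unital algebras.

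These algebras do not depend on $(x,y)$. Indeed, the space $\mathcal S=\{S_\kappa(x):\kappa\in\mathcal K_y\}$ has dimension $K$. For any $y'$, it is already spanned by the indices $\kappa\in\mathcal K_y\cap\mathcal K_{y'}$ when $x$ is generic. By continuity, $\mathcal S$ depends only on $x$. So does $\mathcal A=\{c:\mathcal Sc\subset\mathcal S\}$. Symmetrically, $\mathcal B$ depends only on $y$. As mutual commutants, both are constant.

Define $(c1)*w=cw$ for $c\in\mathcal A$. This is a tubal product, with left multiplications $\mathcal A$ and right multiplications $\mathcal B$.

Fix $(x^\circ,y^\circ)$ in the box, and put
$$Q(x)=S_{\kappa_0(y^\circ)}(x),\quad Q'(y)=T_{\lambda_0(x^\circ)}(y),\quad f_l=Q^{-1}u_l,\quad g_l=Q'^{-1}v_l.$$
For $\kappa\in\mathcal K_y$ and $\lambda\in\mathcal L_x$, we have $S_\kappa w=Q(f_\kappa*w)$ and $T_\lambda w=Q'(w*g_\lambda)$. Taking $\kappa=\kappa_0$ in (4) gives
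$$H_\lambda Qw=E(w*g_\lambda)\qquad(\lambda\in\mathcal L_x),\tag{6}$$
where the map $E(x,y):w\mapsto H'_{\kappa_0}Q'(f_{\kappa_0}^{-1}*w)$ is invertible.

**Step 3: Side features.** On $\ker dQ$ we have $df_l=Q^{-1}du_l$. Hence the image of $df$ has codimension at most $K^2$, and the same holds for $dg$. After discarding at most $2K^2$ indices $l$ and shrinking, the remaining $f$ and $g$ are submersions. Let $P=f\cdot g$, summed over the remaining indices.

Let $D_x$ consist of the vectors $\xi=\sum_l\mathsf X_lw_l$ with $(w_l)\in W\otimes\mathcal L_x$, $dQ\,\xi=0$, and $df_l\,\xi=0$ for each discarded $l$. By (3), its codimension is at most some integer $b_0=O(s)$. By (6),
$$h_x=EP_x\quad\text{on }D_x,\ \text{for every }y.$$

We next replace $D_x$ by the kernel of a submersion. Let $\gamma_n$ be the generic rank of
$$x\mapsto\big(h(x,y_j),P(x,y_j)\big)_{j\le n}.$$
Since $\gamma_n\le Kn+b_0$, some $n\le b_0$ satisfies $\gamma_{n+1}-\gamma_n\le K$. Fix generic $y_1,\dots,y_n$. Locally, let $\alpha$ be a submersion with the same fibers as this map. It has $O(s)$ components.

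On $\ker d\alpha$, the pair $(h_x,P_x)$ has rank at most $K$. By Lemma A.3, $P_x$ is generically onto already on $D_x\cap\ker d\alpha$. Therefore $h_x=EP_x$ on all of $\ker d\alpha$. Symmetrically, $h_y=E'P_y$ on $\ker d\beta$, for a submersion $\beta$ with $O(s)$ components.

**Step 4: Integration.** Take $\xi\in\ker d\alpha\cap\ker P_x$ and $\eta\in\ker d\beta\cap\ker P_y$. Differentiating the last two identities gives
$$E\,(df\,\xi\cdot dg\,\eta)=h_{xy}(\xi,\eta)=E'(df\,\xi\cdot dg\,\eta).\tag{7}$$
By Lemma A.3, $df\,\xi$ and $dg\,\eta$ range over spaces containing $W\otimes Z$ and $W\otimes Z'$, with $Z,Z'$ of codimension $O(s)$. Their product therefore takes every value in $W$, and $E=E'$.

After shrinking, $P_x$ is onto on $\ker d\alpha$ and $P_y$ is onto on $\ker d\beta$. Then $(P,\alpha,\beta)$ is a submersion, and $dh$ vanishes on the kernel of its differential. Thus $h=\Theta(P,\alpha,\beta)$, with $\Theta_P=E$ invertible. Inverting in the first argument gives (5). ∎

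## C Removing Side Features

We work on the box of Lemma B.3. Let $b=O(s)$ bound the number of components of $\alpha$ and $\beta$. Put $J(x,y)=\Lambda_z(h,\alpha,\beta)$. Differentiating (5) gives
$$Jh_x\xi=df\,\xi\cdot g-\Lambda_\alpha\,d\alpha\,\xi,\qquad Jh_y\eta=f\cdot dg\,\eta-\Lambda_\beta\,d\beta\,\eta.\tag{8}$$
Define the following spaces of $W$-valued functions of $y$:
$$\mathcal T_x=\{J(x,\cdot)h_x(x,\cdot)\xi:\xi\in T_xX\},\qquad\mathcal G=\{F\cdot g:F\in W^d\}.$$
Since $g$ is a submersion, $\dim\mathcal G=Kd$.

### C.1 The Centroid Configuration

**Lemma C.1.** *There are a function space $\mathcal T\supset\mathcal G$ with $\dim(\mathcal T/\mathcal G)=O(s)$ and an integer $k=O(s^2/r)$ such that $\dim\big((\mathcal T_x+\mathcal T)/\mathcal T\big)\le k$ for all $x$.*

*Proof.* Put
$$n=d-Kb,\quad c_1=a-n,\quad t=2Kc_1,\quad p=a+t,\quad N=p-n=t+c_1,\quad L=\lfloor n/N\rfloor.$$
Then $1\le c_1=O(s)$. For large $C_0$, we have $L\ge2$ and $1/(L-1)=O(s/r)$.

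Let $\rho_q$ be the dimension of the restriction of $\mathcal T_{x_1}+\dots+\mathcal T_{x_L}$ to $q$ points, for generic rows and points.

We build a $p\times p$ table. Choose $p$ generic columns and $n$ generic rows whose $f$-values lie in a ball contained in the image of $f$. Among these rows, choose $N$ disjoint groups $G_1,\dots,G_N$ of size $L$. For each group, add a row $\bar x_m$ with
$$f(\bar x_m)=\frac1L\sum_{i\in G_m}f(x_i).$$

A *stress* is an array $w_{ij}\in W^*$ such that
$$\sum_{i,j}w_{ij}J(x_i,y_j)\big(h_x\xi_i+h_y\eta_j\big)=0$$
for all variations. By (E), the stresses form a space of dimension at least $Kt^2$. Write $\bar w_{mj}$ for the entries in row $\bar x_m$.

First vary a single $y_j$ within $\ker d\beta$. By (8), the effect on each row is linear in its $f$-value. By Lemma A.3, the effects on the $n$ generic rows can be prescribed independently. Therefore
$$w_{ij}=-\bar w_{mj}/L\qquad(i\in G_m),$$
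and $w_{ij}=0$ on the ungrouped rows.

Next vary the rows in $G_m$. It follows that $(\bar w_{mj})_j$ annihilates the restriction of $\sum_{i\in G_m}\mathcal T_{x_i}$ to the columns. Counting stresses gives $Kt^2\le N(Kp-\rho_p)$. Since $t^2/(t+c_1)\ge t-c_1$,
$$\rho_p\le K(a+c_1)=Kn+2Kc_1.$$

On the other hand, (8) and Lemma A.3 give $\rho_n=Kn$. Since $p-n>2Kc_1$, we have $\rho_{q+1}=\rho_q$ for some $n\le q<p$. A function in the sum that vanishes at $q$ generic points then vanishes at every further generic point, hence identically. Thus
$$\dim(\mathcal T_{x_1}+\dots+\mathcal T_{x_L})\le Kn+2Kc_1$$
for generic rows, and by semicontinuity for all rows.

Let $\delta_l$ be the largest dimension of a sum of $l$ spaces $\mathcal T_x$. As $\delta_1\ge Kn$, some $1\le l<L$ satisfies
$$k:=\delta_{l+1}-\delta_l\le\frac{2Kc_1}{L-1}=O(s^2/r).$$
Choose a sum $\mathcal T_0$ attaining $\delta_l$, and put $\mathcal T=\mathcal T_0+\mathcal G$. By (8), each $\mathcal T_x$ contains a subspace of $\mathcal G$ of codimension at most $b$. Hence $\dim\mathcal T\le\delta_l+b\le Kd+O(s)$. ∎

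### C.2 Integrating the Remaining Directions

**Lemma C.2.** *For $\alpha$ in some nonempty open subset of the range of $\alpha(x)$, and all $z,\beta$,*
$$\Lambda(z,\alpha,\beta)=c(\alpha)*\Lambda(z,\pi(\alpha),\beta)+\sum_{m=1}^{O(s)}w_m(\alpha)\varphi_m(\beta).\tag{9}$$
*Here $\pi$ maps onto a submanifold of dimension at most $k$, the tube $c(\alpha)$ is invertible, $w_m$ is $W$-valued, and $\varphi_m$ is scalar. All maps are analytic.*

*Proof.* For a direction $v$ in $\alpha$-space, put
$$\psi_{x,v}(y)=\Lambda_\alpha\big(h(x,y),\alpha(x),\beta(y)\big)v.$$
By (8), $\psi_{x,v}\in\mathcal T_x+\mathcal G$. Thus $\mathcal N_x=\{v:\psi_{x,v}\in\mathcal T\}$ has codimension at most $k$.

The finite-dimensional space $\mathcal T$ is cut out by finite linear combinations of point evaluations. So $\mathcal N_x$ is cut out by equations analytic in $x$, and has an analytic basis near a generic $x$.

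**Step 1: These directions act affinely.** Fix such an $x$ and $v\in\mathcal N_x$. Extend $v$ to a local section, and differentiate $\psi_{x,v}\in\mathcal T$ along $\xi\in\ker d\alpha$. Using (8), we obtain
$$A(y)\big[df\,\xi\cdot g(y)\big]\in\mathcal T+\mathcal T_x,\qquad A(y):=\partial_z(\Lambda_\alpha v)\,J^{-1}\in\operatorname{End}W.$$

The space $\mathcal T+\mathcal T_x$ exceeds $\mathcal G$ by $O(s)$ dimensions. Hence $A(y)[F\cdot g(y)]\in\mathcal G$ for all $F$ in a subspace of codimension $O(s)$. By Lemma A.3, there are two independent vectors $\nu\in\mathbb R^d$ for which
$$A(y)\big[w*g_\nu(y)\big]=F_\nu(w)\cdot g(y)\qquad(w\in W),$$
with $F_\nu:W\to W^d$ linear.

Each $\nu$ gives $A(y)w=F_\nu(w*g_\nu^{-1})\cdot g$. This expression is rational in $g$ and homogeneous of degree zero, and its denominator involves only $g_\nu$. The two expressions agree on an open set. Their denominators are coprime, since they involve independent blocks of variables. Their common value is therefore a polynomial of degree zero, so $A$ is constant.

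The identity $Ag_\nu=F_\nu(1)\cdot g$ now holds for every $g\in W^d$. Taking $g=w\otimes\nu'$ with $\langle\nu,\nu'\rangle=1$ shows that $A$ is left multiplication by a tube $c_0$.

The map $y\mapsto(h(x,y),\beta(y))$ is a submersion. By analyticity, at $\alpha=\alpha(x)$ the function $\Lambda_\alpha v-c_0*\Lambda$ is independent of $z$. That is,
$$\Lambda_\alpha v=c_0*\Lambda+\theta(\beta),\qquad\theta\circ\beta\in\mathcal T.\tag{10}$$

**Step 2: The translations lie in a small space.** The analytic functions $\theta$ with $\theta\circ\beta\in\mathcal T$ form a space of dimension $O(s)$. Indeed, $\dim(\mathcal T/\mathcal G)=O(s)$. Also, if $F\cdot g$ is a function of $\beta$, then $F\cdot\gamma=0$ for all $\gamma\in dg(\ker d\beta)$ at a fixed point. By Lemma A.3, such $F$ lie in $W\otimes Z^\perp$, which has dimension $O(s)$.

Let $\varphi_1,\dots,\varphi_{O(s)}$ be a basis for the span of the scalar components of these $\theta$. Put $\mathcal F=\sum_mW\varphi_m$. This space is closed under left multiplication by tubes.

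**Step 3: Integration.** Let $\Delta_\alpha$ be the space of directions $v$ such that
$$\Lambda_\alpha v\in W*\Lambda+\mathcal F$$
as a function of $(z,\beta)$. By (10), it has codimension at most $k$ on an open set of $\alpha$. Shrink that set so that its dimension is constant. The coefficients in this expression are unique, because $\Lambda_z$ is invertible, and they depend analytically on $\alpha$.

If two vector fields each send $\Lambda$ into $W*\Lambda+\mathcal F$, so does their bracket. Thus $\Delta$ is involutive. By the Frobenius theorem, there are analytic coordinates $(\alpha',\alpha'')$, with $\dim\alpha''\le k$, in which the $\alpha'$-directions span $\Delta$.

Put $\pi(\alpha',\alpha'')=(0,\alpha'')$. Along the segment from $\pi(\alpha)$ to $\alpha$, the function $\Lambda$ solves a linear differential equation
$$\dot\Lambda=c_0*\Lambda+\theta,\qquad c_0\in W,\quad\theta\in\mathcal F,$$
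whose coefficients vary along the segment. Variation of constants gives (9). ∎

### C.3 Proof of Theorem 1

If $r<C_0s$, Lemma A.2 gives a representation with $R=0$ and $k\le Ka=O(s)$. In this range $s=O(s^2/r)$, so the theorem follows.

Suppose $r\ge C_0s$. Exchanging $x$ and $y$ reverses the product, and Lemma C.2 then gives
$$\Lambda(z,\alpha,\beta)=\Lambda(z,\alpha,\pi'(\beta))*c'(\beta)+\sum_{m=1}^{O(s)}\varphi'_m(\alpha)w'_m(\beta).$$
Apply this at $\pi(\alpha)$, substitute it into (9), and use (5). On a box,
$$\Lambda(h,\pi\alpha,\pi'\beta)=c^{-1}*\Big(f\cdot g-\sum_mw_m(\alpha)\varphi_m(\beta)-\sum_m\varphi'_m(\pi\alpha)\,c*w'_m(\beta)\Big)*c'^{-1}.$$

The right side is a sum of $d+O(s)$ terms of the form $\tilde f_l(x)*\tilde g_l(y)$. Each of $\pi\alpha$ and $\pi'\beta$ has $O(s^2/r)$ coordinates, which is also $O(s)$. Inverting $\Lambda$ in its first argument gives (1). ∎

## D Proof of Theorem 3

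**Part 1.** Choose $c$ so that $Cc^2<1$ and $C_0c^2\le1$. Theorem 1 gives $k=0$, so $h=\Theta(f\cdot g)$. Since $h_x$ is generically onto, $\Theta$ is a local diffeomorphism after shrinking. Take $\Gamma=\Theta^{-1}$.

**Part 2.** Our choice of $c$ gives $r\ge C_0s$, so the product in (2) is that of Lemma B.3. Work at a generic point of its box. For $w\in W^*$, put $\ell=wE$. By (7) and the subspaces $W\otimes Z$, $W\otimes Z'$ used there,
$$\operatorname{rank}(w\circ B)\ge\big(r-O(s)\big)\,\operatorname{rank}\big[(p,q)\mapsto\ell(p*q)\big].$$

For large $C_0$, a nonzero $w$ with $\operatorname{rank}(w\circ B)\le3r/2$ makes the last rank equal to one. Then $\ell(1)\ell(p*q)=\ell(p)\ell(q)$. Hence $\ell(1)\ne0$, and $\ell/\ell(1)$ is an algebra homomorphism to $\mathbb R$.

By hypothesis, there are $K$ independent such homomorphisms. They identify $(W,*)$ with $\mathbb R^K$ under entrywise multiplication, and hence with $(W,*_M)$. Absorb this linear isomorphism into $\Gamma$.

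**Part 3.** Take $K$ copies, with separate embeddings, of the scalar decoder
$$h_0\big((u,\tau),v\big)=e^{\langle u,v\rangle}+\tau,\qquad u,v\in\mathbb R^r,\quad\tau\in\mathbb R.$$
Freezing $\tau$ and using Proposition 1 shows that the local tubal rank is at least $r$. The dimension of the second embedding shows that it is at most $r$.

The anchor number equals that of $h_0$. A $p\times p$ table of $h_0$ depends on a matrix of rank at most $r$ and on $p$ further numbers. If $r\le p\le a$, its entries vary independently, so $p^2\le2pr-r^2+p$. This gives $a\le r+\sqrt r+1$.

Suppose (2) held. Freeze all copies but one, and select a suitable coordinate of $\Gamma$. We obtain a scalar function $\lambda$, with $\lambda'\ne0$, such that $\lambda(h_0)$ is a sum of some finite number $n$ of separated terms on a box.

Put $\phi(t,\tau)=\lambda(e^t+\tau)$. The functions $v\mapsto\phi(\langle u,v\rangle,\tau)$ and all their $u$-derivatives lie in a space of dimension at most $n$. The derivatives of order $n$ are $\partial_t^n\phi$ times the monomials of degree $n$ in $v$. Since $r\ge2$, there are more than $n$ such monomials. Therefore $\partial_t^n\phi=0$.

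Both $\partial_t\phi$ and $\partial_\tau\phi$ are then polynomials in $t$. The identity $\partial_t\phi=e^t\partial_\tau\phi$ forces both to vanish, which contradicts $\lambda'\ne0$. ∎
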